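# SGLD with discontinuous updating and heavy-tailed data: sharp error bounds under a first moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabanis and Zhang proved that stochastic gradient Langevin dynamics (SGLD) with a discontinuous stochastic gradient has Wasserstein-1 error $O(\sqrt\lambda)$, where $\lambda$ is the stepsize, if the gradient has four moments. We show that one moment is enough. If $K$ is an integrable envelope of the gradient, the error is $O(\mathbb E\min\{\lambda K^2,K\})$. The rate is therefore $1$ for finite variance and $p-1$ for $p\in(1,2)$ moments, and it cannot be improved. We also determine how the tail of $K$ interacts with the inverse temperature $\beta$. For non-degenerate objectives, the largest stepsize that guarantees a given accuracy is of order $\beta^{-\max\{2,1/\alpha\}}$ for Weibull tails of index $\alpha$, $e^{-\Theta(\sqrt\beta)}$ for lognormal tails and $e^{-\Theta(\beta)}$ for power tails. The results apply to CVaR minimization for portfolios whose losses have infinite variance.

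## 1 Introduction

The subject of this article is the problem
$$\text{minimize}\quad U(\theta):=\mathbb E[l(\theta,X)],\qquad\theta\in\mathbb R^d,$$
when the gradient of the loss $l$ may jump in $\theta$ and $X$ may have heavy tails. Both features occur in the minimization of the Conditional-Value-at-Risk (CVaR) of a portfolio, which is finite as soon as the losses are integrable. Given i.i.d. data $(X_n)$ and an unbiased estimator $H$ of $h:=\nabla U$, the SGLD algorithm is
$$\theta^\lambda_0=\theta_0,\qquad\theta^\lambda_{n+1}=\theta^\lambda_n-\lambda H(\theta^\lambda_n,X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1},\tag{1}$$
where $(\xi_n)$ are independent standard Gaussian vectors. It approximates the diffusion
$$dZ_t=-h(Z_t)\,dt+\sqrt{2/\beta}\,dB_t,\tag{2}$$
whose invariant law $\pi_\beta\propto e^{-\beta U}$ has small excess risk for large $\beta$.

Non-asymptotic bounds for dissipative, non-convex $U$ were obtained in [16] and [2]. Sabanis and Zhang [17, Theorem 1] allowed $H$ to be discontinuous. Under Lipschitz continuity in mean and fourth moment conditions, they proved
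$$W_1(\mathcal L(\theta_n^\lambda),\pi_\beta)\le C_1e^{-C_0\lambda n}(\mathbb E|\theta_0|^4+1)+C_2\sqrt\lambda.\tag{3}$$
Superlinear discontinuous gradients are treated in [11]. In [3], rate $1/4$ in $W_2$ is obtained with two moments and without Lipschitz continuity of $h$.

Rate one is known in several settings. It appears in the weak error analysis of [19], and it follows from the entropy bound of [10] for smooth stochastic gradients with bounded errors. Zhou and Chen [21] obtain it in $W_1$ and $W_2$ for a tamed scheme without convexity, assuming $h\in C^2$ and more than four moments. For strongly convex $U$ with Lipschitz gradient, it holds in $W_2$ for exact gradients [15], and for mean-square Lipschitz noise with four moments [14]; with two moments, [14] gives rate $1/2$. All these results require finite variance. Without convexity, their constants also involve an inverse contraction rate or a log-Sobolev constant, and these are exponentially large in $\beta$ when $U$ has several wells.

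Here we assume only that $H$ has an integrable envelope. Theorem 1 bounds the error by an explicit functional of $\lambda$, $\beta$ and the law of that envelope. Under the assumptions of [17], it replaces $\sqrt\lambda$ in (3) by $\lambda$, and exponential constants appear only in front of $\lambda^3$. Theorem 2 shows that the rates below one are exact. Theorem 3 shows, for every law of the envelope, that the exponential dependence on $\beta$ in the functional is attained. To our knowledge, these are the first sharp rates for (1) with infinite variance. We do not track the dependence on $d$, and the time needed to reach equilibrium remains exponential in $\beta$.

Several ingredients come from earlier work. The use of a Poisson equation follows [12, 19], and a discrete corrector for a different Langevin scheme appears in [20]. Lemma 7 combines the truncation estimate of [1] with a dyadic counting argument in the spirit of [5]. That a stationary law can be far more stable than the spectral gap suggests is known for finite chains [13, 18]. The role of single large jumps in metastability is known from [8, 9].

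Section 2 states the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 treats CVaR, and the Appendix contains auxiliary results.

We end with some notation. We write $\mathcal L(Y)$ for the law of $Y$, $\nu(f)=\int f\,d\nu$, and $W_1(\nu,\nu')=\sup\{\nu(f)-\nu'(f):\mathrm{Lip}(f)\le1\}$. For a signed measure $\sigma$ and a weight $W$, let $\|\sigma\|_W=\int W\,d|\sigma|$. Balls are denoted by $B(y,r)$, with $B_r=B(0,r)$. Integrals without a differential are Lebesgue integrals, and $\asymp$ means that the ratio of the two sides is bounded above and below.

## 2 Main results

The initial value $\theta_0$, the $\mathbb R^m$-valued i.i.d. sequence $(X_n)$ and the sequence $(\xi_n)$ are independent, and $H$ is measurable.

**Assumption 1.** We have $\mathbb E|\theta_0|<\infty$. There is a measurable $K:\mathbb R^m\to[1,\infty)$ with $\mathbb E K(X_0)<\infty$ such that, for all $\theta$ and $x$,
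$$|H(\theta,x)|\le K(x)(1+|\theta|),\qquad\mathbb E[H(\theta,X_0)]=h(\theta).$$

**Assumption 2.** The function $h$ is $L$-Lipschitz for some $L\ge1$.

**Assumption 3.** There are $a\in(0,1]$ and $b\ge0$ such that $\langle h(\theta),\theta\rangle\ge a|\theta|^2-b$ for all $\theta$.

We abbreviate $K(X_0)$ to $K$. Unless stated otherwise, $C$, $c$, $c_1,c_2,\dots$ are positive constants depending only on $d,L,a,b$ and $\mathbb EK$. The values of $C$ and $c$ may change between occurrences.

**Remark 1.** Assumptions 1–4 of [17] imply ours, with $\mathbb EK^4<\infty$. The growth and Lipschitz conditions follow from Remarks 1 and 2 there. Assumption 3 follows from their Assumption 4 by applying Young's inequality to the bounded part of $H$. We take $\beta\ge1$ throughout. The case $\beta<1$ reduces to this one on replacing $(H,\lambda,\beta)$ by $(\beta H,\lambda/\beta,1)$.

Put $\rho=\min\{\lambda K,1\}$ and define, for $s\ge0$,
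$$\psi(\lambda)=\mathbb E\min\{\lambda K^2,K\},\qquad\Phi(\lambda,s)=\lambda^{-1}\mathbb E\big[\rho^2e^{s\rho}\big].\tag{4}$$
By dominated convergence, $\psi(\lambda)\to0$ as $\lambda\to0$. Let $\lambda_{\max}\in(0,1/10]$ be the largest $\lambda$ with $\psi(\lambda)\le a/10$. For $\lambda\le1$,
$$\lambda\le\Phi(\lambda,0)\le\psi(\lambda),\qquad\lambda^{-1}e^s\,\mathbb P(\lambda K>1)\le\Phi(\lambda,s)\le e^s\psi(\lambda).\tag{5}$$
Splitting according to whether $\lambda\beta K\le1$ also gives
$$\Phi(\lambda,s\beta)\le e^s\psi(\lambda)+\lambda^{-1}e^{s\beta}\,\mathbb P(\lambda\beta K>1).\tag{6}$$
The geometry of $U$ enters through
$$N_\beta=1+\sup_{r\ge\beta^{-1/2}}r^{-d}\,\mathrm{vol}\{\theta:|h(\theta)|\le r\}.$$

**Remark 2.** One always has $N_\beta\le C\beta^{d/2}$. If $U$ has an invertible Hessian at each critical point, then $\sup_\beta N_\beta<\infty$. For any $U$ as above, the same holds for $U(\theta)-\langle v,\theta\rangle$ for Lebesgue-almost every $v$. See Appendix A.1.

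### 2.1 Upper bounds

**Theorem 1.** Let Assumptions 1–3 hold. For all $\beta\ge1$, $0<\lambda\le\lambda_{\max}$ and $n\in\mathbb N$,
$$W_1(\mathcal L(\theta^\lambda_n),\pi_\beta)\le C\exp\big(-e^{-C\beta}\lambda n\big)(1+\mathbb E|\theta_0|)+CN_\beta\,\beta^2\big(\Phi(\lambda,C\beta)+\psi(\lambda)\big).\tag{7}$$

The next statement makes the comparison with (3) explicit.

**Corollary 1.** Let Assumptions 1–3 hold. The last term of (7) is at most $e^{C\beta}\psi(\lambda)$, and so tends to zero with $\lambda$. Moreover:

1. If $\mathbb EK^p<\infty$ for some $p\in(1,2]$, it is at most $e^{C\beta}\,\mathbb E[K^p]\,\lambda^{p-1}$.
2. If $\mathbb EK^4<\infty$, it is at most $CN_\beta\beta^2\,\mathbb E[K^2]\,\lambda+e^{C\beta}\,\mathbb E[K^4]\,\lambda^3$.

Since $U$ grows quadratically, $\mathbb EU(\theta^\lambda_n)$ may be infinite under our assumptions. We therefore bound a truncated excess risk.

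**Corollary 2.** Under the conditions of Theorem 1, $\mathbb E\min\{U(\theta_n^\lambda)-\inf U,1\}$ is at most $\sqrt{2L}$ times the right side of (7), plus $C\log(2\beta)/\beta$.

### 2.2 Lower bounds

Denote the long-run error by $\mathcal E(\lambda,\beta)=\limsup_nW_1(\mathcal L(\theta^\lambda_n),\pi_\beta)$. The first lower bound holds for every objective.

**Theorem 2.** Let Assumptions 1–3 hold. Fix $\beta\ge1$ and a ball $\mathcal B$. There is $c'>0$, independent of $\lambda$, such that for all small $\lambda$,
$$\mathcal E(\lambda,\beta)\ge c'\inf_{\theta\in\mathcal B}\mathbb E\min\{\lambda|H(\theta,X_0)|^2,|H(\theta,X_0)|\}-C\lambda.$$

If $\mathbb EK^2=\infty$, then $\psi(\lambda)/\lambda\to\infty$. In that case $\mathcal E(\lambda,\beta)\asymp\psi(\lambda)$ as $\lambda\to0$ whenever the infimum above is comparable to $\psi(\lambda)$.

The second lower bound is uniform in $\beta$ and holds for every law of the envelope.

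**Theorem 3.** There is a smooth $U:\mathbb R\to\mathbb R$ with $\sup_\beta N_\beta<\infty$ and the following property. For every law on $[1,\infty)$ with finite mean, there are $H$ and $(X_n)$ satisfying Assumptions 1–3, with $K$ of that law, such that
$$\mathcal E(\lambda,\beta)\ge c\min\{1,\beta^2\Phi(\lambda,c\beta)\}\qquad\text{for all }\beta\ge C,\quad0<\lambda\le\min\{\lambda_{\max},c/\beta\}.$$
If $\mathbb EK^4<\infty$ and $\mathbb E|\theta_0|^4<\infty$, the example satisfies Assumptions 1–4 of [17].

Suppose that $\mathbb EK^2<\infty$, or that $\mathbb P(K>t)\asymp t^{-p}$ with $p>1$. Then $\psi(\lambda)\asymp\Phi(\lambda,0)$, so Theorems 1 and 3 match up to the values of the constants. For other laws, we do not claim that the factor $\beta^2$ in front of $\psi$ is optimal.

For $\epsilon>0$, let $\lambda_\epsilon(\beta)$ be the supremum of those $\bar\lambda\le\lambda_{\max}$ for which $\mathcal E(\lambda,\beta)\le\epsilon$ for all $\lambda\le\bar\lambda$. Put $I(t)=-\log\mathbb P(K>t)$.

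**Corollary 3.** Let Assumptions 1–3 hold, let $\sup_\beta N_\beta<\infty$, and fix $\epsilon>0$. There is $A>0$, independent of $\beta$, such that for large $\beta$:

1. $\lambda_\epsilon(\beta)\ge A^{-1}\beta^{-\max\{2,1/\alpha\}}$ if $I(t)\asymp t^\alpha$ as $t\to\infty$, with $\alpha>0$;
2. $\lambda_\epsilon(\beta)\ge e^{-A\sqrt\beta}$ if $I(t)\asymp(\log t)^2$;
3. $\lambda_\epsilon(\beta)\ge e^{-A\beta}$ if $I(t)\sim p\log t$, with $p>1$.

In the example of Theorem 3, for small $\epsilon$, each inequality also holds in reverse with another value of $A$.

Taking $p>4$ shows that, under the assumptions of [17], the constant $C_2$ in (3) must in general be exponential in $\beta$.

## 3 Proofs of the main results: upper bounds

Throughout this section Assumptions 1–3 hold, $\beta\ge1$ and $\lambda\le\lambda_{\max}$.

### 3.1 Further notation and an auxiliary chain

Write $\psi=\psi(\lambda)$, and write $\pi$ for both $\pi_\beta$ and its density. Let
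$$V(\theta)=(1+|\theta|^2)^{1/2},\qquad\mathcal A=\beta^{-1}\Delta-\langle h,\nabla\rangle.$$
The assumptions give $|h|\le CV$ and $cV^2-C\le U-U(0)\le CV^2$. Integration by parts gives $\int\langle h,\theta\rangle\,d\pi=d/\beta$. Hence
$$e^{-C\beta V^2}\le\pi\le e^{C\beta-c\beta V^2},\qquad\pi(V^2)\le C.\tag{8}$$

Let $Q_t$ be convolution with $N(0,2t\beta^{-1}I_d)$, and let $Q=Q_\lambda$. The kernel of (1) is
$$P\phi(\theta)=\mathbb E\big[Q\phi(\theta-\lambda H(\theta,X_0))\big].$$
The auxiliary kernel $\tilde P$ is defined in the same way from $\tilde H=H\mathbf 1_{\{\lambda K\le1\}}$. Note that
$$\lambda|\tilde H|\le\rho(1+|\theta|)\le2\rho V,\qquad|\mathbb E\tilde H-h|\le2\psi V.\tag{9}$$

### 3.2 Preliminary estimates

**Lemma 1.** For $\Pi\in\{P,\tilde P\}$ and $n\in\mathbb N$, we have $\Pi^nV\le e^{-a\lambda n/2}V+c_1$, where $c_1=2(a+b+d)/a$.

*Proof.* Concavity of the square root and $\mathrm{Lip}(V)\le1$ give $QV\le V+\lambda d$ and
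$$V(\theta-z)\le V(\theta)-\frac{\langle\theta,z\rangle}{V(\theta)}+\min\Big\{\frac{|z|^2}{2V(\theta)},2|z|\Big\}.$$
For $z=\lambda H$ or $z=\lambda\tilde H$, the last term has mean at most $3\lambda\psi V$. By Assumption 3 and (9),
$$\Pi V\le(1-a\lambda+5\lambda\psi)V+\lambda(a+b+d).$$
Now use $\psi\le a/10$ and iterate. ∎

**Lemma 2.** There is $c_2$ such that, if $\lambda\beta\le c_2$, then for $\Pi\in\{P,\tilde P\}$ and every signed measure $\sigma$ of total mass zero,
$$\|\sigma\Pi^n\|_V\le e^{C\beta}\exp(-e^{-C\beta}\lambda n)\,\|\sigma\|_V.$$
Consequently $P$ and $\tilde P$ have unique invariant laws $\mu$ and $\tilde\mu$, and $\mu(V),\tilde\mu(V)\le c_1$.

*Proof.* If $|\phi|\le1$, then $|\nabla Q_t\phi|\le C\sqrt{\beta/t}$, and so
$$|(\Pi-Q)Q^j\phi|\le CV\sqrt{\lambda\beta/(j+1)}.$$
Only the first moment of $K$ is used here. The identity $\Pi^k-Q^k=\sum_{j<k}\Pi^{k-1-j}(\Pi-Q)Q^j$ and Lemma 1 give
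$$\|\delta_\theta\Pi^k-\delta_\theta Q^k\|_1\le CV(\theta)\sqrt{k\lambda\beta}.\tag{10}$$

Take $k=\lceil c_2/(\lambda\beta)\rceil$ and $r=\sqrt{2k\lambda/\beta}\asymp1/\beta$. Call the mass of $\nu\wedge\nu'$ the overlap of $\nu$ and $\nu'$. There is $p>0$, depending only on $d$, with two properties:

- $\delta_\theta Q^k$ gives mass at least $2p$ to the ball $B_{\max\{|\theta|-r,r\}}$;
- for $\theta,\theta'\in B_r$, the overlap of $\delta_\theta Q^k$ and $\delta_{\theta'}Q^k$ is at least $2p$.

If $c_2$ is small, (10) shows that both hold for $\Pi^k$ on $B_{8c_1}$, with $p$ in place of $2p$.

Choose an integer $J\le C\beta$ with $(J-1)r\ge8c_1$ and $e^{-a\lambda kJ/2}\le1/2$, and put $n_0=kJ$. Then $\lambda n_0\le C$ and $\Pi^{n_0}V\le V/2+c_1$. Apply the first property $J-1$ times and the second once. This shows that $\delta_\theta\Pi^{n_0}$ and $\delta_{\theta'}\Pi^{n_0}$ have overlap at least $\alpha=p^J\ge e^{-C\beta}$ for $\theta,\theta'\in B_{8c_1}$.

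We finish as in [7]. Let $\gamma=\alpha/(4c_1)$ and $t=V(\theta)+V(\theta')$. The norm $\|(\delta_\theta-\delta_{\theta'})\Pi^{n_0}\|_{1+\gamma V}$ is at most $2(1-\alpha)+\gamma(t/2+2c_1)$ if $t\le8c_1$, and at most $2+3\gamma t/4$ otherwise. Both quantities are at most $(1-\alpha/8)(2+\gamma t)$. So $\Pi^{n_0}$ contracts this norm by the factor $1-\alpha/8$ on measures of mass zero. The claims follow from $\gamma V\le1+\gamma V\le2V$ and Lemma 1. ∎

The next lemma measures the effect of the jumps removed in $\tilde P$.

**Lemma 3.** If $\lambda\beta\le c_2$, then $W_1(\mu,\tilde\mu)\le C\psi+\Phi(\lambda,C\beta)$.

*Proof.* We may assume $p:=\mathbb P(\lambda K>1)>0$. With $\sigma=\tilde\mu(P-\tilde P)$, we have $\mu-\tilde\mu=\sum_{n\ge0}\sigma P^n$. The two updates differ only when $\lambda K>1$, so $\|\sigma\|_1\le2p$ and $\|\sigma\|_V\le C\lambda\psi$. By Lemma 1,
$$\|\sigma P^n\|_V\le C\lambda\psi e^{-a\lambda n/2}+2c_1p.$$
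Let $n_1$ be the first index at which the first summand is at most the second. The terms with $n<n_1$ sum to at most $C\psi$. By Lemma 2 applied to $\sigma P^{n_1}$, the others sum to at most $e^{C\beta}p/\lambda$. Conclude with (5). ∎

**Lemma 4.** If $\beta\,\Phi(\lambda,40\beta)\le c$ for a small enough $c$, then $\tilde\mu(V^{20\beta})\le e^{C\beta}$.

*Proof.* By (5), $\lambda\beta\le c$. Let $q=20\beta$ and $z=-\lambda\tilde H+\sqrt{2\lambda/\beta}\,\xi_1$. Since $V(\theta+tz)\le V(\theta)e^{|z|/V(\theta)}$ for $t\in[0,1]$, Taylor's formula gives, with $V=V(\theta)$,
$$V^q(\theta+z)\le V^q\Big(1+q\frac{\langle\theta,z\rangle}{V^2}+q^2\frac{|z|^2}{V^2}e^{q|z|/V}\Big).$$
We have $q^2\lambda/\beta\le C$ and $\mathbb Ee^{2q\rho}\le e+4q^2\lambda\Phi(\lambda,2q)\le C$. Thus (9) and independence yield
$$\mathbb E\big[|z|^2V^{-2}e^{q|z|/V}\big]\le C\lambda\Phi(\lambda,2q)+C\lambda\beta^{-1}V^{-2}.$$
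For small $c$, it follows that
$$\tilde PV^q\le V^q\big(1-\lambda q(a/2-CV^{-2})\big)\le(1-\lambda qa/4)V^q+\lambda qC^q.$$
Iterate from $\theta=0$ and let $n\to\infty$, using Lemma 2. ∎

### 3.3 Estimates for the Poisson equation

**Lemma 5.** For Lipschitz $f$, the equation $\mathcal Au=\pi(f)-f$ has a solution $u\in C^2$ that lies in $W^{3,p}_{\rm loc}$ for all $p<\infty$ and satisfies
$$|u|+|\nabla u|+|\nabla^2u|+|\nabla\Delta u|\le e^{C\beta}\,\mathrm{Lip}(f)\,V^4.$$

*Proof.* Apply Lemma 2 with $H=h$ and the constant envelope $\mathbb EK$, and let $\lambda\to0$. The Euler scheme converges in $L^1$ to (2). Therefore
$$u(\theta)=\int_0^\infty\big(\mathbb E[f(Z_t)\mid Z_0=\theta]-\pi(f)\big)\,dt$$
converges, also in $L^2(\pi)$, and $|u|\le e^{C\beta}\mathrm{Lip}(f)V$. So $u$ is in the domain of the generator and is a weak solution. The stated regularity is interior elliptic regularity for Lipschitz coefficients [6, Theorems 8.8 and 9.19]. Differentiating the equation gives, almost everywhere,
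$$\beta^{-1}\Delta\nabla u=(\nabla^2u)h+(\nabla h)\nabla u-\nabla f.\tag{11}$$
Apply Lemma A.1(ii) with $r=1/(\beta V(y))$, first to $u$ and then to $\nabla u$. This bounds $|\nabla u|$ and $|\nabla^2u|$ by $e^{C\beta}\mathrm{Lip}(f)$ times $V^2$ and $V^3$, respectively. The last bound follows from (11). ∎

We now show that the factor $e^{C\beta}$ becomes polynomial after integration. Put
$$\omega=\beta|h|+\sqrt{\beta L}.$$

**Lemma 6.** There are a constant $c_3$ and a family of at most $CN_\beta$ cubes such that
$$\pi(\omega^2\phi^2)\le c_3\,\pi(|\nabla\phi|^2)\tag{12}$$
for every bounded $\phi\in H^1(\pi)$ with zero Lebesgue integral on each cube.

*Proof.* Integration by parts gives $\beta^2\pi(|h|^2\phi^2)=\beta\,\pi(\mathrm{div}(\phi^2h))$. By Young's inequality,
$$\beta^2\pi(|h|^2\phi^2)\le2\beta dL\,\pi(\phi^2)+4\pi(|\nabla\phi|^2).\tag{13}$$
From a grid of side $\beta^{-1/2}$, select the cubes that meet $\{\beta|h|^2\le4dL\}$, and let $E$ be their union. On $E$ we have $|h|\le C\beta^{-1/2}$. Hence there are at most $CN_\beta$ cubes, and $\beta U$ oscillates by at most $C$ on each. The Poincaré inequality on cubes gives $\beta\,\pi(\phi^2\mathbf 1_E)\le C\pi(|\nabla\phi|^2)$.

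Outside $E$ we have $2\beta dL\le\beta^2|h|^2/2$, so that part of the right side of (13) can be absorbed on the left. Thus both $\beta^2\pi(|h|^2\phi^2)$ and $\beta\,\pi(\phi^2)$ are at most $C\pi(|\nabla\phi|^2)$. ∎

**Lemma 7.** Suppose $\pi(|f|)\le1$ and $\mathrm{Lip}(f)\le e^{\ell\beta}$ with $\ell\ge1$. Then $\pi(\omega|\nabla u|)\le C\ell N_\beta\beta^2$.

*Proof.* For a bounded interval $J$, let $\tau$ be the projection of $\mathbb R$ onto its closure. Testing the Poisson equation with $\tau(u)$ gives
$$\int_{\{u\in J\}}|\nabla u|^2\,d\pi=\beta\,\mathrm{Cov}_\pi(\tau(u),f)\le\beta|J|.\tag{14}$$
Let $\nu(J)=\int_{\{u\in J\}}\omega^2\,d\pi$, and call $J$ *heavy* if $|J|\,\nu(J)>2c_3\beta$. If $J$ is not heavy, then (14) and the Cauchy–Schwarz inequality give
$$\int_{\{u\in J\}}\omega|\nabla u|\,d\pi\le\sqrt{2c_3}\,\beta.\tag{15}$$

Let $\chi_J$ equal $1$ on $J$, vanish outside the concentric interval $3J$, and be linear in between. If $J$ is heavy, (14) shows that $\phi_J=\chi_J(u)$ violates (12):
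$$c_3\,\pi(|\nabla\phi_J|^2)\le2c_3\beta/|J|<\nu(J)\le\pi(\omega^2\phi_J^2).$$
Consider heavy intervals whose triples have disjoint interiors. The corresponding functions $\phi_J$ are orthogonal for both quadratic forms in (12), so every nontrivial linear combination of them violates (12). By Lemma 6, there are at most $CN_\beta$ of them. Splitting a grid of equal intervals into three residue classes, we see that any such grid contains at most $CN_\beta$ heavy intervals.

Put $t=1+\pi(\omega|u||\nabla u|)$. By Lemma 5 and (8), $t\le e^{C\ell\beta}$. The set $\{|u|\ge t\}$ contributes at most $1$ to $\pi(\omega|\nabla u|)$.

Starting from $[-t,t)$, bisect heavy intervals until none remains. Taking $\phi=1$ in (13) gives $\nu(\mathbb R)\le C\beta$, so heavy intervals have length at least $c$. There are therefore at most $C\ell\beta$ generations, each with at most $CN_\beta$ bisections. The final partition has at most $C\ell N_\beta\beta$ intervals, and (15) applies to each. ∎

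**Lemma 8.** There is $c_4$ such that the following holds with $\delta=e^{-c_4\beta}$ and $w=\pi+\delta e^{-V}$. If $f$ is as in Lemma 7 and $\int|\nabla f|\,w\le\beta$, then
$$\int\big(|\nabla u|+|\nabla^2u|\big)\,w\le C\ell N_\beta\beta^2.$$

*Proof.* For $G=(|\nabla u|^2+\epsilon)^{1/2}$, convexity and (11) give Kato's inequality $\mathcal AG\ge-L|\nabla u|-|\nabla f|$. By Assumptions 2 and 3,
$$\beta^{-1}\Delta e^{-V}+\mathrm{div}(he^{-V})\le(C-aV)e^{-V}.$$
Multiply Kato's inequality by $e^{-V}$ and integrate by parts, which Lemma 5 justifies. Letting $\epsilon\to0$, we obtain
$$\int(aV-C)|\nabla u|\,e^{-V}\le\int|\nabla f|\,e^{-V}.$$
On the ball where $aV\le2C$, (8) gives $\pi\ge e^{-C\beta}$. Since $1\le\omega\le C\beta V$, there is $c_4$ such that
$$\int\omega|\nabla u|\,e^{-V}\le C\beta\int|\nabla f|\,e^{-V}+e^{c_4\beta}\,\pi(\omega|\nabla u|).$$
Multiplying by $\delta$ and using Lemma 7 gives $\int\omega|\nabla u|\,w\le C\ell N_\beta\beta^2$.

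For the Hessian, let $r(y)=\epsilon/\omega(y)$ with $0<\epsilon\le1/2$. We have $\mathrm{Lip}(\omega)\le\beta L\le\omega^2$ and $|\nabla\log w|\le\omega$. So $\omega$ and $w$ change by at most an absolute factor on $B(y,r(y))$. Apply Lemma A.1(i) to $\nabla u$ on this ball, multiply by $w(y)$ and integrate. Fubini's theorem gives
$$\int|\nabla^2u|\,w\le\frac C\epsilon\int\omega|\nabla u|\,w+C\epsilon\int\frac{|\Delta\nabla u|}\omega\,w.$$
By (11), $|\Delta\nabla u|/\omega\le|\nabla^2u|+\omega|\nabla u|+\beta|\nabla f|$. Choose $\epsilon$ small and absorb the Hessian term, which is finite by Lemma 5. ∎

### 3.4 Proof of the main theorem

Lemma 8 controls integrals against a weight close to $\pi$, whereas the error is an integral against $\tilde\mu$. The next proof closes this gap by showing that local averages of $\tilde\mu$ are at most $C(\pi+\delta)$.

**Proposition 1.** There are $c_5$ and $c_6$ such that, if $\varepsilon:=\Phi(\lambda,c_5\beta)+\psi$ satisfies $N_\beta\beta^2\varepsilon\le c_6$, then $W_1(\tilde\mu,\pi)\le CN_\beta\beta^2\varepsilon$.

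*Proof.* We will have $c_5\ge40$, and $c_6$ is chosen last. Since $\lambda\le\varepsilon$, we may assume that $\lambda\beta$ is as small as needed and that Lemmas 2–4 apply.

*Step 1: test functions and constants.* Let $\bar w=\pi+\delta$. By (8), $|h|\pi\le\delta$ outside a ball of radius $C$. So we can fix $\Gamma=C\beta\ge\beta$ with $|\nabla\log\bar w|\le\Gamma/2$. Define
$$f_y(\theta)=\frac{\beta^de^{-\Gamma|\theta-y|}}{\bar w(y)},\qquad M=\sup_{y\in\mathbb R^d}\tilde\mu(f_y)\le\beta^d/\delta.$$
Then $\int f_y\,\bar w\le C$ and $|\nabla f_y|\le\Gamma f_y$.

Let $\mathcal F$ consist of all $f_y$ and all 1-Lipschitz functions vanishing at $0$. Write $f^*(z)$ for the Lipschitz constant of $f$ on $B(z,2/\beta)$. Every $f\in\mathcal F$ satisfies
$$\pi(|f|)\le C,\qquad\mathrm{Lip}(f)\le e^{C\beta},\qquad\int f^*w\le C\beta.\tag{16}$$
For $f\in\mathcal F$, let $u$ be as in Lemma 5 and put
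$$F=|\nabla u|+|\nabla^2u|+|\nabla f|,\qquad F^\sharp(\theta)=\operatorname*{ess\,sup}_z\,e^{-\Gamma|\theta-z|}F(z).$$
There is $c_7$ such that $F+|\nabla\Delta u|\le e^{c_7\beta}V^4$ for all $f\in\mathcal F$. By Lemma 4, we can fix a constant $R\ge2$ with
$$e^{c_7\beta}\int_{|\theta|>R}V^6\,d\tilde\mu\le1,\qquad e^{c_7\beta}\sup_{|z|>2R}V^4(z)e^{-\Gamma|z|/2}\le1.\tag{17}$$
Now fix $c_5\ge40$ with $c_5\beta\ge(1+R)\Gamma$.

*Step 2: the error of one step.* Take $S$ and $S'$ from Lemma A.2, and let $\phi=Su-\lambda\beta^{-1}\Delta u$. Then $Q\phi=Su$, so
$$\tilde P\phi-\phi=\lambda\beta^{-1}\Delta u+\mathbb E\big[Su(\theta-\lambda\tilde H)-Su(\theta)\big].$$
Taylor's formula and $S=\mathrm{Id}+\lambda\beta^{-1}S'\Delta$ turn this into $\tilde P\phi-\phi=\lambda(\mathcal Au+\mathcal R)$, where
$$\mathcal R=-\frac\lambda\beta\langle h,S'\nabla\Delta u\rangle+\langle h-\mathbb E\tilde H,S\nabla u\rangle+\lambda\int_0^1(1-t)\,\mathbb E\big\langle\tilde H,\,S\nabla^2u(\theta-t\lambda\tilde H)\,\tilde H\big\rangle\,dt.$$
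By Lemma 4, $\phi$ is $\tilde\mu$-integrable. Invariance therefore gives $\tilde\mu(f)-\pi(f)=\tilde\mu(\mathcal R)$.

By (11), $\beta^{-1}|\nabla\Delta u|\le CVF$. Since $\lambda\beta$ is small, $\Gamma+1\le\frac12\sqrt{\beta/\lambda}$. Lemma A.2 then yields
$$\beta^{-1}|S'\nabla\Delta u|\le CVF^\sharp,\qquad\big(|S\nabla u|+|S\nabla^2u|\big)(\theta+z)\le Ce^{\Gamma|z|}F^\sharp(\theta).$$
With (9), we obtain on $B_R$
$$|\mathcal R|\le C\big(\lambda+\psi+\Phi(\lambda,(1+R)\Gamma)\big)F^\sharp\le C\varepsilon F^\sharp.$$
Moreover, $S$ and $S'$ preserve bounds by $V^4$ up to a constant, and $V(\theta-t\lambda\tilde H)\le3V(\theta)$. So $|\mathcal R|\le C\varepsilon e^{c_7\beta}V^6$ everywhere. By (17),
$$|\tilde\mu(f)-\pi(f)|\le C\varepsilon\Big(1+\int_{B_R}F^\sharp\,d\tilde\mu\Big).\tag{18}$$

*Step 3: averaging.* Let $F^\circ(y)$ be the essential supremum of $F$ on $B(y,1/\beta)$. For $\theta\in B_R$, the points $|z|>2R$ contribute at most $1$ to $F^\sharp(\theta)$, by (17). For the other points, average over $y\in B(z,1/\beta)$. This gives
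$$F^\sharp(\theta)\le1+C\int_{B_{3R}}f_y(\theta)F^\circ(y)\,\bar w(y)\,dy.\tag{19}$$

Fix $y\in B_{3R}$. Let $\bar v$ be the mean of $\nabla u$ on $B(y,2/\beta)$, and put $v=\nabla u-\bar v$. On this ball, (11) gives
$$|\Delta v|\le C\beta\big(|\nabla v|+|v|+|\bar v|+f^*(y)\big).$$
Lemma A.1(ii) with $r=1/\beta$ and the $L^1$ Poincaré inequality yield
$$F^\circ(y)\le C\beta^d\int_{B(y,2/\beta)}\big(|\nabla u|+|\nabla^2u|\big)+Cf^*(y).$$
The weight $\bar w$ changes by a bounded factor on such balls, and $\bar w\le Cw$ on $B_{4R}$. By (16) and Lemma 8, applied to a constant multiple of $f$, we get $\int_{B_{3R}}F^\circ\bar w\le CN_\beta\beta^2$. Integrating (19) against $\tilde\mu$ and using (18), we conclude that
$$|\tilde\mu(f)-\pi(f)|\le C\varepsilon\,(1+MN_\beta\beta^2),\qquad f\in\mathcal F.\tag{20}$$

*Step 4: conclusion.* Taking $f=f_y$ in (20) gives $M\le C+Cc_6M$. Since $M$ is finite, a small $c_6$ forces $M\le C$. Taking 1-Lipschitz $f$ in (20) then proves the claim. ∎

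**Proof of Theorem 1.** Suppose first that $N_\beta\beta^2\varepsilon>c_6$. Lemma 1 and (8) bound the left side of (7) by $e^{-a\lambda n/2}\,\mathbb EV(\theta_0)+C$, and (7) follows.

Otherwise, Lemma 3 and Proposition 1 bound $W_1(\mu,\pi)$ by the last term of (7). Lemmas 1 and 2 give
$$W_1(\mathcal L(\theta^\lambda_n),\mu)\le C\,\mathbb EV(\theta_0)\min\big\{1,\,e^{C\beta}\exp(-e^{-C\beta}\lambda n)\big\}.$$
The inequality $\min\{1,t\}\le t^{1/(C\beta)}$ turns this into the first term of (7). ∎

**Proof of Corollary 1.** Use $N_\beta\le C\beta^{d/2}$ and (5). For part 1, note that $\min\{\lambda K^2,K\}\le\lambda^{p-1}K^p$. For part 2, use (6) and Markov's inequality. ∎

**Proof of Corollary 2.** Since $|h|^2\le2L(U-\inf U)$, the function $\min\{U-\inf U,1\}$ is $\sqrt{2L}$-Lipschitz. As in [16], write
$$\beta\big(\pi(U)-\inf U\big)=-\int\pi\log\pi-\log\int e^{-\beta(U-\inf U)}.$$
The entropy term is at most $C$, because $\pi(V^2)\le C$. The last integral is at least $c\beta^{-d/2}$, by Assumption 2. ∎

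## 4 Proofs of the main results: lower bounds

Lemma 2 applies in the ranges considered below, so $\mathcal E(\lambda,\beta)=W_1(\mu,\pi)$.

### 4.1 Fixed temperature

**Proof of Theorem 2.** The function $QV$ is convex, so
$$D(\theta,z):=QV(\theta+z)-QV(\theta)-\langle\nabla QV(\theta),z\rangle\ge0.$$
Its Hessian is bounded below by a positive constant on the unit neighbourhood of $\mathcal B$, uniformly in $\lambda\le1$. By convexity, $D(\theta,z)\ge c''\min\{|z|^2,|z|\}$ for $\theta\in\mathcal B$ and some $c''>0$.

The derivatives of $V$ of orders one to four are bounded. Hence
$$\big|PV-V-\lambda\mathcal AV-\mathbb ED(\theta,-\lambda H)\big|\le C\lambda^2V.$$
The function $\mathcal AV$ is $C$-Lipschitz and $\pi(\mathcal AV)=0$. Integration against $\mu$ therefore gives
$$c''\int_{\mathcal B}\mathbb E\min\{\lambda|H|^2,|H|\}\,d\mu\le CW_1(\mu,\pi)+C\lambda.$$
By Theorem 1, $\mu(\mathcal B)\to\pi(\mathcal B)>0$ as $\lambda\to0$. ∎

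### 4.2 Low temperature

Smooth the two corners of $\max\{-\theta,-1,\theta-12\}$, $\theta\ge0$, on intervals of radius $1/2$, and extend the result as an odd function $h$. We can arrange that $h$ is smooth, convex on $[0,\infty)$ and 1-Lipschitz. It equals $-1$ on $[2,10]$. Its primitive $U$ is even, with non-degenerate critical points at $0$ and $\pm12$.

Let $\zeta:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to $1$ on $[4,7]$ and zero outside $[3,8]$. Let $X_0^{(1)}$ be $K$ multiplied by an independent fair sign, and let $X_0^{(2)}$ be independent and uniform on $[0,1]$. Define
$$H(\theta,x)=h(\theta)+x^{(1)}\mathbf 1_{\{x^{(2)}<\zeta(\theta)\}}.$$
Assumptions 1–3 hold with $K(x)=\max\{1,|x^{(1)}|\}$. We also have $|H(\theta,x)-\theta|\le12+|x^{(1)}|$ and
$$\mathbb E|H(\theta,X_0)-H(\theta',X_0)|\le(1+\mathbb EK)|\theta-\theta'|.$$
So, given the fourth moments, the assumptions of [17] hold with Lipschitz part $\theta$.

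Let $T(\theta)=\theta-\lambda h(\theta)$, and let $P_0\phi=(Q\phi)\circ T$ be the kernel with exact gradients. For Lipschitz $\phi$,
$$P\phi(\theta)-P_0\phi(\theta)=\frac{\zeta(\theta)}2\,\mathbb E\int_0^{\lambda K}\big[Q\phi'(T(\theta)+z)-Q\phi'(T(\theta)-z)\big]\,dz.\tag{21}$$
From now on $\beta$ is large and $\lambda\beta$ is small. The preservation of concavity in the next lemma is an argument familiar from the GHS inequality [4].

**Lemma 9.** There is an odd $v\in C^2$ with $P_0v(\theta)-v(\theta)=-\lambda\theta$ such that, with $g=Qv$:

1. $v'$ and $g'$ are positive, even and nonincreasing on $[0,\infty)$, and $v'(0)\le e^{C\beta}$;
2. $v'(\theta+z)\le e^{2\beta|\theta z|}v'(\theta)$ for all $\theta,z$, and $g'(\theta+z)\asymp v'(\theta)$ for $|\theta|\le10$, $|z|\le\lambda$;
3. $-g''\ge c\beta g'$ on $[2,10]$.

*Proof.* Let $\mathcal K$ be the convex cone of odd $C^2$ functions $\phi$ with $\phi'>0$ and
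$$0\le-\phi''(\theta)\le2\beta\theta\,\phi'(\theta),\qquad\theta\ge0.$$
For such $\phi$, both $\phi'$ and $e^{\beta\theta^2}\phi'$ are even and monotone on $[0,\infty)$. Gaussian convolution preserves evenness together with either direction of monotonicity. Completing the square shows that $e^{\beta\theta^2/(1+4\lambda)}Q\phi'(\theta)$ is a constant multiple of a Gaussian convolution of $e^{\beta\theta^2}\phi'$, evaluated at $\theta/(1+4\lambda)$. Thus
$$0\le-(\log Q\phi')'\le\frac{2\beta\theta}{1+4\lambda},\qquad\theta\ge0.$$
We have $(P_0\phi)'=T'\cdot(Q\phi')\circ T$, and $0\le h''\le C\theta$ on $[0,\infty)$. Hence, for $\theta\ge0$,
$$0\le-\big(\log(P_0\phi)'\big)'\le\Big(2\beta\frac{(1+\lambda)^2}{1+4\lambda}+C\lambda\Big)\theta\le\big(2\beta(1-\lambda)+C\lambda\big)\theta\le2\beta\theta.$$
So $Q$ and $P_0$ preserve $\mathcal K$.

Set $v=\lambda\sum_{n\ge0}P_0^n\,\mathrm{id}$. Lemma 2 for $P_0$, with $\sigma=\delta_1-\delta_0$, gives $v(1)\le e^{C\beta}$. Every $\phi\in\mathcal K$ satisfies $\phi'\le\phi'(0)\le e^\beta\phi(1)$. The series therefore converges locally in $C^2$, and $v,g\in\mathcal K$. This proves part 1 and the first inequality in part 2. Using that inequality in both directions, with $\lambda\beta\le1$, gives the rest of part 2.

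For part 3, let $\theta\in[2,10]$, and let $q_t$ be the density of the kernel of $Q_t$. Since $v''$ is odd,
$$-Q_tv''(\theta)=\int_0^\infty k_t(y)\,|v''(y)|\,dy,\qquad k_t(y)=q_t(\theta-y)\big(1-e^{-\beta\theta y/t}\big).$$
We claim that $k_t\le2\sqrt{\lambda/t}\,k_\lambda$ for $t\le\lambda$. For $y\ge1$, use $q_t\le\sqrt{\lambda/t}\,q_\lambda$ and $1-e^{-\beta\theta y/\lambda}\ge1/2$. For $y<1$, we have
$$q_t(\theta-y)\le\sqrt{\lambda/t}\;e^{1-\lambda/t}q_\lambda(\theta-y)\le\sqrt{t/\lambda}\;q_\lambda(\theta-y),$$
while the second factor of $k_t$ is at most $\lambda/t$ times that of $k_\lambda$. The claim follows, and so
$$v(\theta)-g(\theta)=-\beta^{-1}\int_0^\lambda Q_tv''(\theta)\,dt\le-4\lambda\beta^{-1}g''(\theta).$$
The equation for $v$ and part 2 give
$$v(\theta)-g(\theta)=\lambda\theta+g(\theta+\lambda)-g(\theta)\ge c\lambda g'(\theta).$$
Comparing the last two displays proves part 3. ∎

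**Proof of Theorem 3.** Write $\mathcal E=W_1(\mu,\pi)$. For $\theta\in[3,8]$, put $y=T(\theta)=\theta+\lambda$. By Lemma 9, $g'(y-z)-g'(y+z)$ is nonnegative for all $z\ge0$, and is at least $(e^{c\beta z}-1)g'(y)$ for $z\le1$. Using (21) and $e^t-1-t\ge\frac12t^2e^{t/3}$ for $t\ge0$, we obtain on all of $\mathbb R$
$$\lambda^{-1}(Pv-v)\le-\theta-c\beta\,\Phi(\lambda,c\beta)\,\zeta v'.$$
Integrate against $\mu$. Since $\pi$ has mean zero,
$$\mathcal E\ge c\beta\,\Phi(\lambda,c\beta)\,\mu(\zeta v').\tag{22}$$

To bound $\mu(\zeta v')$ from below, let
$$\chi(\theta)=\min\{(\theta-5)_+,1\},\qquad\tilde v(\theta)=\int_0^\theta\chi v'.$$
Since $v'$ is nonincreasing on the support of $\chi$,
$$Q\tilde v'(y+z)-Q\tilde v'(y-z)\le\min\{2z,1\}\,g'(y+z),\qquad z\ge0.$$
Also $g'(y+1)\le e^{-c\beta}g'(y)$. Splitting the integral in (21) at $z=1$ gives
$$\lambda^{-1}(P\tilde v-P_0\tilde v)\le C\big(\Phi(\lambda,0)+\beta^{-1}\big)\zeta v'.$$

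Next, with $\theta'=T(\theta)+\sqrt{2\lambda/\beta}\,\xi_1$,
$$P_0\tilde v(\theta)-\tilde v(\theta)=-\lambda\theta\chi(\theta)+\mathbb E\int_\theta^{\theta'}\big(\chi(z)-\chi(\theta)\big)v'(z)\,dz.$$
For $\theta\in[4,7]$, Lemma 9 bounds the last term by
$$v'(\theta)\,\mathbb E\big[|\theta'-\theta|^2e^{14\beta|\theta'-\theta|}\big]\le C\lambda\beta^{-1}\zeta(\theta)v'(\theta).$$
For other $\theta$, it is at most
$$v'(0)\,\mathbb E\big(\sqrt{2\lambda/\beta}\,|\xi_1|-\tfrac12\big)_+\le e^{C\beta-\beta/(16\lambda)}\le\lambda.$$
Now $\mu(P\tilde v-\tilde v)=0$ and (22) give
$$\int\theta\chi\,d\mu\le1+C\big(\Phi(\lambda,0)+\beta^{-1}\big)\mu(\zeta v')\le1+C\mathcal E\Big(1+\frac1{\beta^2\Phi(\lambda,c\beta)}\Big).$$
The function $\theta\chi(\theta)$ is 7-Lipschitz, and its integral under $\pi$ tends to $6$ as $\beta\to\infty$. So the left side is at least $2-7\mathcal E$ for large $\beta$. Rearranging proves the theorem. ∎

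**Proof of Corollary 3.** In case 1, put $\alpha'=\min\{\alpha,1\}$. Since $\rho\le(\lambda K)^{\alpha'}$,
$$\Phi(\lambda,C\beta)\le\lambda\,\mathbb E\big[K^2\exp(C\beta\lambda^{\alpha'}K^{\alpha'})\big].$$
This is $O(\lambda)$ once $\beta\lambda^{\alpha'}$ is small. Theorem 1 then gives $\mathcal E=O(\lambda\beta^2)$, which proves the claim.

In case 2, (6) gives $\Phi(\lambda,C\beta)=O(\lambda)$ for $\lambda\le e^{-A\sqrt\beta}$ with $A$ large. Case 3 follows from part 1 of Corollary 1.

Conversely, (5) gives $\Phi(\lambda,c\beta)\ge\max\{\lambda,e^{c\beta-I(1/\lambda)}\}$. By Theorem 3, $\mathcal E\ge c$ at $\lambda=\beta^{-2}$, and at every smaller $\lambda$ with $I(1/\lambda)\le c\beta$. This yields the three reverse inequalities. ∎

## 5 Application: minimizing CVaR with heavy-tailed losses

Consider the portfolio problem of [17, Section 5.2.2]. There are $k\ge2$ assets with independent, integrable losses $X^{(1)},\dots,X^{(k)}$. We assume that their densities $p_i$ satisfy $\sup_t(1+t^2)p_i(t)<\infty$. For $\theta=(\eta,y)\in\mathbb R\times\mathbb R^k$, put $g_i=e^{y_i}/\sum_je^{y_j}$ and $Y=\sum_ig_iX^{(i)}$. Given $\bar q\in(0,1)$ and $\gamma>0$, let
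$$U(\theta)=\eta+\frac{\mathbb E(Y-\eta)_+}{1-\bar q}+\gamma|\theta|^2,\qquad H=(1,0)+\frac{\mathbf 1_{\{Y\ge\eta\}}}{1-\bar q}\,(-1,\nabla_yY)+2\gamma\theta.$$
Constants in this section may depend on the model.

Since $\partial_{y_j}Y=g_j(X^{(j)}-Y)$, we have $|\nabla_yY|\le2\sum_ig_i|X^{(i)}|$ and $|\nabla_y^2Y|\le C|X|$. Thus Assumptions 1 and 3 hold for integrable $\theta_0$, with $K=C(1+|X|)$.

To check Assumption 2, replace $(\cdot)_+$ by a mollification $\varphi$, so that $0\le\varphi'\le1$ and $\varphi''$ is a probability density. Then
$$\mathbb E\big|\nabla_\theta^2\,\varphi(Y-\eta)\big|\le C\,\mathbb E|X|+C\,\mathbb E\Big[\varphi''(Y-\eta)\Big(1+\sum_i(g_iX^{(i)})^2\Big)\Big].$$
Integrating first in $X^{(i)}$ bounds the $i$-th term of the last expectation by $g_i\sup_tt^2p_i(t)$. For the remaining term, integrate in a coordinate with $g_i\ge1/k$; this gives the bound $k\max_i\sup p_i$. The mean gradients of the mollified problems are therefore uniformly Lipschitz. They converge pointwise to $h$, because $Y$ has no atoms.

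Theorem 1 thus applies to normal, logistic and lognormal losses, and to Student losses with $\nu>1$ degrees of freedom. It gives rate one in the experiments of [17] with $\nu=2.01$, which lie outside the assumptions of that paper.

Suppose finally that all losses are Student with $1<\nu\le2$. For $\theta\in B_1$, we have $|H|\ge cX^{(1)}$ on the event that $X^{(1)}$ is large and the other losses lie in $[-1,1]$. Theorems 1 and 2 then give, for fixed $\beta$ and $\lambda\to0$,
$$\mathcal E(\lambda,\beta)\asymp\lambda^{\nu-1}\quad(1<\nu<2),\qquad\mathcal E(\lambda,\beta)\asymp\lambda\log(1/\lambda)\quad(\nu=2).$$

## A Appendix

### A.1 Proof of the claims in Remark 2

Assumption 3 gives $\{|h|\le r\}\subset B_{C(1+r)}$. This proves $N_\beta\le C\beta^{d/2}$, and shows that only small $r$ matter for the other two claims.

If all critical points are non-degenerate, there are finitely many, and $|h|$ is bounded below by a multiple of the distance to them. Hence $\mathrm{vol}\{|h|\le r\}=O(r^d)$.

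In general, the image of Lebesgue measure under $h$ is locally finite. By the differentiation theorem for measures, $r^{-d}\,\mathrm{vol}\{|h-v|\le r\}$ has a finite limit as $r\to0$ for almost every $v$. ∎

### A.2 Auxiliary results

**Lemma A.1.** Let $v\in W^{2,p}_{\rm loc}(\mathbb R^d)$, $p>d$, be scalar or vector valued.

(i) For all $y$ and $r>0$,
$$|\nabla v(y)|\le C\int_{|z|\le r}\big(r^{-d-1}|v(y+z)|+|z|^{1-d}|\Delta v(y+z)|\big)\,dz.$$

(ii) Suppose $|\Delta v|\le A(r^{-1}|\nabla v|+r^{-2}|v|)+E$ on $B(y,2r)$, for numbers $A$ and $E$. Then, with $C_A$ depending only on $A$ and $d$,
$$\sup_{B(y,r)}\big(|v|+r|\nabla v|\big)\le C_A\Big(r^{-d}\int_{B(y,2r)}|v|+r^2E\Big).$$

*Proof.* Both estimates are classical. For (i), take a cutoff $\chi$ supported in $B(y,r)$ and equal to $1$ on $B(y,r/2)$. Write $\chi v$ as the Newtonian potential of $\Delta(\chi v)$, differentiate at $y$, and integrate by parts in the term containing $\nabla\chi\cdot\nabla v$.

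For (ii), rescale to $y=0$ and $r=1$. Put
$$t_z=2-|z|,\qquad J=\int_{B_2}|v|,\qquad D=\sup_{z\in B_2}t_z^{d+1}|\nabla v(z)|.$$
Averaging over $B(z,t_z/2)$ gives $|v(z)|\le Ct_z^{-d}(J+D)$. Part (i) with radius $\epsilon t_z$, $\epsilon\le1/2$, then gives
$$D\le C\epsilon^{-d-1}J+C_A\,\epsilon\,(J+D+E).$$
Choose $\epsilon$ small. ∎

**Lemma A.2.** There are convolution operators $S$ and $S'$, whose kernels $\kappa$ satisfy
$$\int|\kappa(z)|\exp\Big(\tfrac12\sqrt{\beta/\lambda}\,|z|\Big)\,dz\le C,$$
such that, on tempered distributions,
$$Q(S-\lambda\beta^{-1}\Delta)=S,\qquad S=\mathrm{Id}+\lambda\beta^{-1}S'\Delta.$$

*Proof.* By scaling, take $\lambda/\beta=1$. With $s=|k|^2$, the Fourier symbols of $Q$ and $\Delta$ are $e^{-s}$ and $-s$. Define $S$ and $S'$ by the symbols
$$\frac s{e^s-1}\qquad\text{and}\qquad\frac1s-\frac1{e^s-1}=\int_0^1e^{-ts}\,dt+\Big(\frac{e^{-s}}s-\frac1{e^s-1}\Big).$$
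The two identities follow by direct calculation. The integral term is a mixture of Gaussian kernels and satisfies the bound.

The first symbol and the bracket are meromorphic in $s$, with poles only in $2\pi i\mathbb Z\setminus\{0\}$. For $|y|\le1$, the number $s=|k|^2-|y|^2+2i\langle k,y\rangle$ avoids these poles, since $\operatorname{Re}s=0$ forces $|s|\le2$. Both functions have Gaussian decay in $k$, uniformly in such $y$. Shifting the contour in the inverse Fourier transform bounds their kernels by $Ce^{-|z|}$. ∎
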